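\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\BIS}{\textup{\#BIS}}

\begin{document}
\title{A Sharp Computational Threshold for Attractive Models\\ with Mixed External Fields on Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate inference in attractive binary graphical models (ferromagnetic Ising models) is easy when all external fields have the same sign, and \BIS-hard when the signs are mixed. We study how much of this hardness survives on a random graph, when the fields are chosen by an adversary who sees the graph. On random $d$-regular graphs we find a computational transition at the Kesten--Stigum value $\beta\sim1/\sqrt d$, far beyond the uniqueness threshold $\beta\sim1/d$. For every $\varepsilon>0$ and all large fixed $d$, sampling and approximate counting take polynomial time for all fields if $\beta\le(1-\varepsilon)/\sqrt d$, and approximate counting is \BIS-hard if $\beta\ge(1+\varepsilon)/\sqrt d$. On stochastic partitioned graphs with dense communities, and on complete multipartite graphs, there is no transition. There we give polynomial-time algorithms at every temperature and for all fields, by proving that the naive mean-field approximation determines $\log Z$ up to $O(\log n)$.
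\end{abstract}

\section{Introduction}

Most inference and learning tasks for a graphical model come down to sampling from it or estimating its partition function. For binary variables with attractive pairwise interactions on an $n$-vertex graph $G=(V,E)$, the model is the ferromagnetic Ising model
\begin{equation}\label{eq:ising}
\mu(\sigma)=\frac{e^{H(\sigma)}}{Z},\qquad
H(\sigma)=\sum_{(u,v)\in E}\beta_{uv}\sigma_u\sigma_v+\sum_{v\in V}\gamma_v\sigma_v,\qquad\sigma\in\{-1,1\}^V,
\end{equation}
with couplings $\beta_{uv}\ge0$ and external fields $\gamma_v\in\mathbb R$. If all fields have the same sign, $Z$ can be approximated in polynomial time on every graph \cite{JS}. With mixed signs the problem is equivalent to \BIS, the problem of approximately counting independent sets in bipartite graphs \cite{DGGJ,GJ}, for which no polynomial-time algorithm is known. Mixed fields are hard to avoid. They appear as soon as one conditions on two observations of opposite sign.

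Park, Jang, Galanis, Shin, \v{S}tefankovi\v{c} and Vigoda \cite{Park} proved that the Swendsen--Wang chain mixes rapidly on dense stochastic partitioned graphs at low temperature, for fields of one sign. Pointing to the worst-case hardness, they suggested that the sign restriction cannot be removed. Their experiments with mixed fields were nevertheless successful. For the Swendsen--Wang chain itself, some restriction is needed. Take the complete graph with $\beta_{uv}=1$, field $2n$ on half of the vertices and field $-2n$ on the others. Then $\mu$ is concentrated on $\operatorname{sign}(\gamma)$, while the chain started from a monochromatic state stays monochromatic for exponentially long. This leaves open whether mixed fields make the \emph{problem} hard on random graphs.

We answer this question at the sparse and the dense end. The fields are arbitrary throughout, and may depend on the graph.
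\begin{itemize}
\item On random $d$-regular graphs with uniform coupling $\beta$, there is a threshold at $\beta=(1+o_d(1))/\sqrt d$. Below it the problem is solvable in polynomial time, and above it the problem is \BIS-hard (Theorem~\ref{thm:sparse}). Asymptotically this is the Kesten--Stigum threshold $(d-1)\tanh^2\beta=1$.
\item On stochastic partitioned graphs with dense communities, and on complete multipartite graphs, the problem is solvable in polynomial time at every temperature (Theorem~\ref{thm:dense}).
\end{itemize}
Both algorithms exploit an instability of attractive models. A large set of undecided spins spans many edges, so it would gain by aligning. Hence, at low temperature, the states that carry the measure have few undecided spins, whatever the fields are.

\vspace{0.1in}
\noindent{\bf Related work.}
For fields of one sign, the Swendsen--Wang chain is analysed in \cite{FGW,CJMYZ}. For arbitrary fields, the Gibbs sampler mixes rapidly on graphs of maximum degree $d$ when $(d-1)\tanh\beta<1$ \cite{MS}. For worst-case instances, Liu and Yin \cite{LY} recently approximated \BIS\ in time $\exp(\widetilde O(n^{1/3}))$, through general log-supermodular weights. Independent random fields of large variance are treated in \cite{HLPRW}.

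The closest earlier result is due to Koehler, Lee and Risteski \cite{KLR}. They handle arbitrary fields when all but a few eigenvalues of the coupling matrix lie in an interval of length less than one. This covers $\beta\sqrt d<1/4$ on random regular graphs, and $\beta=O(n^{-1/2})$ on $G(n,1/2)$. We take from them, and from \cite{BB}, the Gaussian decoupling of an interaction of small norm and the enumeration of a low-rank part. Their spectral condition fails on the rest of the range that we cover.

Several recent papers sample spin glasses when a strong field keeps the configuration near a fixed one \cite{BER,KSTZ,PS}. In our setting strong fields are not assumed, and are instead produced by the interaction. The Kesten--Stigum threshold also appears in work on the antiferromagnetic model \cite{BHLLR}. For other algorithms for \BIS-hard problems on random graphs and graphs of low threshold rank, see \cite{GS,Narang}. We know of no earlier hardness result for the model \eqref{eq:ising} on a random graph.

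The error of the naive mean-field approximation is bounded for general Ising models in \cite{JKR,Eldan}. Those bounds deteriorate with the strength of the couplings, and do not give $o(n)$ on $G(n,1/2)$ at constant $\beta$. Solving the variational problem of an attractive model by a minimum cut follows \cite{Ish,WJ}.

\section{Preliminaries}

\subsection{Approximate Counting and Sampling}

An FPRAS estimates $Z$ within a factor $1\pm\xi$, with probability at least $3/4$, in time polynomial in $1/\xi$ and the input length. We call a family of graphs with couplings \emph{tractable} if there are an FPRAS and a sampler that work for \emph{all} rational field vectors $\gamma$. The sampler must have total variation error $\xi$ and run in time polynomial in $\log(1/\xi)$ and the input length. Real numbers are computed to polynomially many bits.

Crude estimates suffice for tractability. The following is the argument of Sinclair and Jerrum \cite{SJ}, recalled in Appendix~\ref{pf:boost}.

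\begin{lemma}\label{lem:boost}
Suppose that a randomized polynomial-time algorithm estimates $Z$ within a factor $n^{O(1)}$, with probability at least $3/4$, for every $\gamma$. Then the family is tractable.
\end{lemma}

\subsection{Known Tools}

For a model $\Lambda$ with uniform coupling $\beta$, put
\[
\theta=\tanh\beta,\qquad f(x)=\operatorname{artanh}(\theta\tanh x),\qquad
x_u(\Lambda)=\frac12\log\frac{\Pr_\Lambda(\sigma_u=1)}{\Pr_\Lambda(\sigma_u=-1)}.
\]
Note that $f(\pm\infty)=\pm\beta$, and that $0\le f'(x)\le\theta\min\{1,8e^{-2|x|}\}$ when $\theta^2\le1/2$.

\begin{lemma}[Weitz's recursion \cite{Weitz}]\label{lem:weitz}
Let $u$ have field $\gamma_u$ and neighbours $v_1,\dots,v_k$ in $\Lambda$. Obtain $\Lambda_i$ by deleting $u$, adding $\beta$ to the fields of $v_1,\dots,v_{i-1}$, and subtracting $\beta$ from those of $v_{i+1},\dots,v_k$. Then
$x_u(\Lambda)=\gamma_u+\sum_if(x_{v_i}(\Lambda_i))$.
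\end{lemma}

\begin{lemma}[Integration of nearly log-concave functions \cite{AK}]\label{lem:AK}
Let $\psi$ be convex and $n^{O(1)}$-Lipschitz on a ball in $\mathbb R^n$ of radius between $1$ and $n^{O(1)}$. Given an oracle for $\psi$ with additive error $1/n$, the integral of $e^{-\psi}$ over the ball can be estimated within a constant factor in randomized polynomial time.
\end{lemma}

\begin{lemma}[\cite{Cai}]\label{lem:cai}
Let $d\ge3$ and $(d-1)\tanh\beta_*>1$, with $e^{2\beta_*}$ rational. For a suitable constant $\gamma_*>0$, it is \BIS-hard to approximate $Z$ on bipartite graphs of maximum degree $d$ with coupling $\beta_*$, field $\gamma_*$ on one side and field $-\gamma_*$ on the other.
\end{lemma}

Lemma~\ref{lem:cai} is the main theorem of \cite{Cai} for the antiferromagnetic Ising model with a small nonzero field, after flipping the spins of one side.

\section{Main Results}

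We write ``with high probability'' for probability $1-o(1)$ as $n\to\infty$.

\subsection{A Sharp Threshold on Sparse Graphs}

Let $\mathcal G(n,d)$ be the uniform distribution on $d$-regular graphs with $n$ vertices, and let $\beta_{uv}=\beta$ on every edge.

\begin{theorem}\label{thm:sparse}
For every $\varepsilon\in(0,1)$ there is $d_0$ such that the following holds for each fixed $d\ge d_0$.
\begin{itemize}
\item[(a)] With high probability over $G\sim\mathcal G(n,d)$, the model is tractable for all $0\le\beta\le(1-\varepsilon)/\sqrt d$.
\item[(b)] Fix a rational $\beta\ge(1+\varepsilon)/\sqrt d$. Suppose that, for all large even $n$, some algorithm is an FPRAS for all fields on at least $99\%$ of the graphs in $\mathcal G(n,d)$. Then \BIS\ has an FPRAS.
\end{itemize}
\end{theorem}

The proof is in Sections~\ref{sec:alg} and~\ref{sec:hard}. The value $1/\sqrt d$ comes from trees in both parts. In (a), the graph on the undecided vertices is a forest, up to a mean-field term and a term of negligible norm. The covariance matrix of a forest of degree $d$ has bounded norm when $d\theta^2<1$. In (b), the fields cut large trees out of $G$. When $d\theta^2>1$, the few random edges between the leaves of two such trees correlate their roots.

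\subsection{All Temperatures on Dense Graphs}

A \emph{stochastic partitioned graph} \cite{Park} has a vertex partition $V=V_1\cup\dots\cup V_r$. Each pair $u\in V_i$, $v\in V_j$ is an edge independently with probability $p_{ij}$. We allow parts of any sizes. The naive mean-field approximation of $\log Z$ is
\[
F_{\rm MF}=\max_{\nu\ \rm product}\ \{E_\nu H+\Ent(\nu)\}\le\log Z,
\]
where $\Ent$ is the Shannon entropy.

\begin{theorem}\label{thm:dense}
Fix $r$, $p>0$ and $\kappa\ge1$. With high probability over the graph, the following holds for all $\beta\in(0,1]$, all couplings with $\min\{\beta_{uv},1\}\le\kappa\beta$, and all fields. If either
\begin{itemize}
\item[(a)] $p_{ii}\ge p$ for all $i$, and $\beta_{uv}\ge\beta$ on the edges inside each part, or
\item[(b)] the graph is complete $r$-partite, and $\beta_{uv}\ge\beta$ on all edges,
\end{itemize}
then
\[
\log Z-F_{\rm MF}=O(\log n),
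\]
with a constant depending only on $r,p,\kappa$, and the model is tractable.
\end{theorem}

The proof is in Section~\ref{sec:dense}. Taking $\kappa=1$ covers a uniform coupling of any size. Taking $\beta$ constant and $\kappa=1/\beta$ in (a) covers the graphs and couplings of \cite[Theorem~1(a)]{Park}, now with no condition on the fields. Case (b) includes non-negative restricted Boltzmann machines with comparable weights and arbitrary biases. The order $\log n$ is attained by the critical Curie--Weiss model.

\section{Proofs of Theorems}

\subsection{Notation}

The adjacency matrix of $G$ is $A$. For a vertex set $W$ and a subgraph $F$, the $n\times n$ matrices $A_W$ and $A_F$ are the adjacency matrices of $G[W]$ and $F$. The vector $x_W$ agrees with $x$ on $W$ and vanishes elsewhere, and $I_W$ is the corresponding projection. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle M,C\rangle=\sum_{u,v}M_{uv}C_{uv}$.

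\subsection{Proof of Theorem \ref{thm:sparse}(a)}\label{sec:alg}

Here and in the corresponding appendices, $d$ is large in terms of $\varepsilon$, and $n$ is large in terms of $d$. Deterministic $O(\cdot)$ and $o(\cdot)$ estimates refer to $d\to\infty$. Put
\[
D=\beta d,\quad \delta=d^{-1/4},\quad\rho=d^{-1/5},\quad\alpha=d^{-1/20},\quad\eta=d^{-1/300},\quad
\ell=\Big\lceil\frac{3\log n}{\log(1+\varepsilon)}\Big\rceil .
\]
We round $\rho$ and $\alpha$ to multiples of $1/n$. We use only the following properties of $G$, proved in Appendix~\ref{pf:graph}.

\begin{lemma}\label{lem:graph}
With high probability, $G\sim\mathcal G(n,d)$ has these properties.
\begin{itemize}
\item[(P1)] $\|A-\frac dn\one\one^T\|\le2\sqrt d$. Consequently, for $X\subseteq V$ and $t\ge2d|X|/n$, at most $16d|X|/t^2$ vertices have $t$ or more neighbours in $X$.
\item[(P2)] No vertex outside a path on at most $\ell$ vertices has $\log^2d$ or more neighbours on that path.
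\item[(P3)] For every $W\subseteq V$ with $|W|\le2\alpha n$, one can find in polynomial time a forest $F\subseteq G[W]$ such that $G[W]-F$ has maximum degree at most $d^{0.99}$ and
\[
\big\|A_W-A_F-\tfrac dn\one_W\one_W^T\big\|\le\eta\sqrt d .
\]
\end{itemize}
\end{lemma}

Assume for now that $\beta\ge1/(10\sqrt d)$, so that $\sqrt d/10\le D\le\sqrt d$.

\paragraph{Locating the typical configurations.}
Let $H_0(\sigma)=\frac D{2n}(\one\cdot\sigma)^2+\gamma\cdot\sigma$. By (P1), $|H-H_0|\le n$. Sort the vertices by decreasing field, and consider the $n+1$ configurations that are $+1$ on an initial segment and $-1$ elsewhere. Call such a configuration $\tau$ an \emph{anchor} if $H_0(\tau)\ge\max H_0-3n$.

Call $\sigma$ \emph{typical} if $H(\sigma)\ge\max H-n$. Typical configurations have mass at least $1-(2/e)^n$, and satisfy $H_0(\sigma)\ge\max H_0-3n$. Given a typical $\sigma$, let $\tau$ be the sorted configuration with the same number of plus spins. Then $H_0(\tau)\ge H_0(\sigma)$, so $\tau$ is an anchor. If $\sigma$ and $\tau$ differ at $2k$ vertices, then
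\[
\frac{4Dk^2}{n}=H_0(\sigma\vee\tau)+H_0(\sigma\wedge\tau)-H_0(\sigma)-H_0(\tau)\le6n,
\]
so $k\le4\delta n$.

Fix an anchor $\tau$. The \emph{rank} of a vertex is its position among the vertices with the same sign in $\tau$, counted outwards from the place where $\tau$ changes sign. Let $W$ be the set of vertices of rank at most $\alpha n$. A \emph{cell} is a pair $(\tau,M)$, where $\tau$ is an anchor and $M$ is an integer with $|M|\le8\delta n$. We have shown that every typical $\sigma$ satisfies $\one_W\cdot(\sigma-\tau)=M$ for some cell.

\paragraph{Decoupling.}
Fix a cell, and take the forest $F$ for $W$ from (P3). Let $G'$ be obtained from $G$ by deleting the edges of $G[W]-F$, and let $A'$ be its adjacency matrix. Define a positive semidefinite matrix $Q$ by
\[
Q^2=\beta\big(A_W-A_F-\tfrac dn\one_W\one_W^T\big)+\eta I_W,\qquad\text{so that }\|Q\|^2\le2\eta .
\]
Write $z=\sigma-\tau$. For $y\in\mathbb R^n$, the \emph{reference model} has Hamiltonian
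\[
H_y^{\rm ref}(\sigma)=H(\tau)-\frac{DM^2}{2n}+\Big(\gamma+\beta A\tau+\frac{DM}n\one_W+\eta\tau_W+y\Big)\cdot z+\frac\beta2z^TA'z
\]
and partition function $Z_y$. It is a ferromagnetic Ising model on $G'$. Expanding $H$ around $\tau$ and using $z_u^2=-2\tau_uz_u$ gives
\begin{equation}\label{eq:split}
H(\sigma)=H_0^{\rm ref}(\sigma)+\frac12\|Qz\|^2+\frac D{2n}(\one_W\cdot z-M)^2 .
\end{equation}
For a standard Gaussian vector $g\in\mathbb R^n$, set
\[
\mathcal I(\tau,M)=E\big[Z_{Qg}\,;\ \|g\|\le3\sqrt n\big]
=\sum_\sigma e^{H_0^{\rm ref}(\sigma)+\|Qz\|^2/2}\,\Pr\big(\|g+Qz\|\le3\sqrt n\big).
\]
By \eqref{eq:split}, $\mathcal I(\tau,M)\le Z$. Since $\|Qz\|\le1.3\sqrt n$, each probability on the right is at least $1/2$. Hence the sum of $\mathcal I(\tau,M)$ over the $O(n^2)$ cells is at least half of the weight of the typical configurations. So $\max\mathcal I(\tau,M)$ is within a factor $O(n^2)$ of $Z$.

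\paragraph{Computing the integrals.}
The edges of $G[W]-F$ are the ones that allow the undecided spins to move together. The key lemma, proved in Appendix~\ref{pf:key}, says that the model is subcritical without them.

\begin{lemma}\label{lem:key}
For every cell and every $y$ with $\|y\|\le3\sqrt n$, the covariance matrix $C_y$ of the reference model has norm at most $3\varepsilon^{-4}$. Moreover, $\log Z_y$ can be computed within $1/n$ in deterministic polynomial time.
\end{lemma}

On the ball $\|g\|\le3\sqrt n$, the function $\psi(g)=\|g\|^2/2-\log Z_{Qg}$ has Hessian
\[
I-QC_{Qg}Q\succeq(1-6\eta\varepsilon^{-4})I\succeq0,
\]
and it is $O(\sqrt n)$-Lipschitz. Lemma~\ref{lem:AK}, with the usual median amplification, estimates all the $\mathcal I(\tau,M)$ within a constant factor. Lemma~\ref{lem:boost} now gives tractability.

The range $\beta<1/(10\sqrt d)$ is covered by \cite{KLR}. It also follows from the same computation with $\tau=\one$, $W=V$, $F=\emptyset$, $\eta=1/5$ and all $|M|\le2n$. The reference model is then a product measure, so $C_y\preceq I$, while $\|Q\|^2\le2/5$. This proves part (a).

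\subsection{Proof of Theorem \ref{thm:sparse}(b)}\label{sec:hard}

Let $K$ be a graph. An \emph{expansion} of $K$ replaces each edge $e=(u,v)$ by a new graph $G_e$, called a gadget. The gadget has two distinct ports $u_e,v_e$, and is attached only by the edges $(u,u_e)$ and $(v,v_e)$. For the zero-field model on $G_e$, let $Z_e$ be the partition function and let $q_e=E[\sigma_{u_e}\sigma_{v_e}]$. The next lemma is proved in Appendix~\ref{pf:embed}.

\begin{lemma}\label{lem:embed}
Let $d$ be large and $\beta\ge(1+\varepsilon)/\sqrt d$. There are $c>0$ and a randomized polynomial-time procedure with the following property. Given $K$ with at most $n^{c/2}$ vertices and maximum degree at most $d$, it outputs a graph $G$ whose law is $\mathcal G(n,d)$ up to total variation error $o(1)$. With high probability it also outputs an induced subgraph of $G$ which is an expansion of $K$ with $q_e\ge1-\varepsilon/4$ for all $e$.
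\end{lemma}

Choose $\beta_*$ with $e^{2\beta_*}$ rational and $1<(d-1)\tanh\beta_*<1+\varepsilon$. Let $K$ be an instance of the problem in Lemma~\ref{lem:cai}, and apply Lemma~\ref{lem:embed} with $n$ polynomial in the size of $K$. We choose fields on $G$ that simulate $K$.

First we remove the vertices outside the expansion. Give each of them the field $\beta d+L$, and subtract $\beta$ from the field of a vertex in the expansion for each of its outside neighbours. Up to a known factor and a relative error $O(ne^{-2L})$, the partition function of $G$ is then that of the expansion.

Next, put an additional field $t\ge0$ on $u_e$. Summing over the spins of $G_e$ gives the factor
\[
\frac{Z_e}4\sum_{a,b=\pm1}(1+q_eab)\,e^{\beta\sigma_ua+ta+\beta\sigma_vb}
=Z_e\exp\big(c_0+c_1\sigma_u+c_2\sigma_v+c_3\sigma_u\sigma_v\big),
\]
where the $c_i$ are explicit smooth functions of $(t,q_e)\in[0,\infty)\times[0,1]$. At $t=0$ we have
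\[
(d-1)\tanh c_3=(d-1)\theta^2q_e>1+\varepsilon
\]
for large $d$. As $t\to\infty$, $c_3\to0$ uniformly in $q_e$. So $c_3=\beta_*$ for some $t$ in a fixed bounded interval.

The gadget has no fields, so the algorithm of \cite{JS} estimates $Z_e$ to any inverse polynomial relative accuracy. Applying it also to $G_e$ with the ports identified gives $q_e$ to any inverse polynomial additive accuracy. We can therefore find $t$ and the $c_i$ to such accuracy. Finally, adjust the fields on the vertices of $K$ to cancel the terms $c_1,c_2$ and to add the required $\pm\gamma_*$.

The partition function of $G$ now equals that of $K$ times a computed factor, up to any prescribed inverse polynomial relative error. The assumed algorithm works on $G$ with probability at least $0.99-o(1)$. So it yields an FPRAS for the problem of Lemma~\ref{lem:cai}, and hence for \BIS. This proves part (b).

\subsection{Proof of Theorem \ref{thm:dense}}\label{sec:dense}

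We replace the interaction gradually by its mean-field version. The stability of the maximizer bounds the rate at which free energy is lost.

Let $J=[\beta_{uv}]$ be the symmetric coupling matrix. For a symmetric non-negative matrix $M$ with $M_{uv}\le J_{uv}$ for $u\ne v$, define
\[
\Phi(M)=\max_\nu\Big\{E_\nu H+\Ent(\nu)-\frac12\langle M,\Cov_\nu\rangle\Big\},
\]
where $\nu$ ranges over all distributions on $\{-1,1\}^V$. Then $\Phi(0)=\log Z$.

\begin{lemma}\label{lem:stable}
The covariance matrix $C$ of a maximizer has non-negative entries, and
\begin{equation}\label{eq:stable}
(Cx)^TM(Cx)\le x^TCx\qquad\text{for all }x\in\mathbb R^n.
\end{equation}
In particular, $MC$ has spectral radius at most $1$.
\end{lemma}

\begin{proof}
A maximizer $\nu$ has full support, since the entropy has infinite slope at the boundary. Let $m$ be its mean. The first-order condition reads
\[
\nu(\sigma)\propto\exp\big(H(\sigma)-\tfrac12\sigma^TM\sigma+m^TM\sigma\big).
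\]
This is a ferromagnetic Ising model, so $C\ge0$ entrywise by the FKG inequality. For any $\nu'$ with mean $m'$, the objective at $\nu'$ minus that at $\nu$ equals
\[
\tfrac12(m'-m)^TM(m'-m)-\mathrm{KL}(\nu'\|\nu).
\]
Taking $\nu'\propto\nu e^{tx\cdot\sigma}$ and $t\to0$ gives \eqref{eq:stable}. So the eigenvalues of $MC$, which are those of $C^{1/2}MC^{1/2}$, are at most $1$. By the Perron--Frobenius theorem, the spectral radius is one of them.
\end{proof}

The function $\Phi$ is a maximum of affine functions of $M$ with bounded slopes. Along a line segment it is therefore Lipschitz, with derivative $-\frac12\langle\dot M,C\rangle$ almost everywhere. Let $J'_{uv}=\min\{J_{uv},1\}$. We use the matrices
\[
M=\frac t\beta J'+\lambda I,\qquad0\le t\le\beta,\quad0\le\lambda\le1 .
\]
Let $s_i^2=\one_{V_i}^TC\one_{V_i}\le n^2$ be the variance of the magnetization of $V_i$.

\paragraph{Interpolation under condition (a).}
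Put $k=\lceil100\log n/p\rceil$. For a vector $z\ge0$, let $\bar z$ be $z$ truncated at the value of its $k$-th largest entry. Then $\|z\|_1$ is at most $\|\bar z\|_1$ plus the sum of the $k$ largest entries of $z$. We claim that, with high probability,
\begin{equation}\label{eq:flat}
\bar z^TA\bar z\ge\frac p4\|\bar z\|_1^2\qquad\text{for all $z\ge0$ supported on a single part.}
\end{equation}
By the Chernoff bound, a subset $S$ of a part with $|S|\ge k/2$ violates $\one_S^TA\one_S\ge p|S|^2/2$ with probability at most $e^{-p|S|^2/20}$. By a union bound, with high probability no such set violates it. Given $\bar z\ne0$, form $S$ by including each $u$ independently with probability $k\bar z_u/\|\bar z\|_1\le1$. Then
\[
k^2\frac{\bar z^TA\bar z}{\|\bar z\|_1^2}=E[\one_S^TA\one_S]\ge\frac p2\Big(E|S|^2-\frac{k^2}4\Big)\ge\frac{pk^2}4,
\]
which proves \eqref{eq:flat}.

Take $z=(C\one_{V_i})_{V_i}$. Then $\|z\|_1=s_i^2$, and $\|z\|_\infty\le s_i$ by the Cauchy--Schwarz inequality. From \eqref{eq:stable} and \eqref{eq:flat},
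\[
\frac{tp}4\|\bar z\|_1^2+\lambda\|z\|^2\le s_i^2 .
\]
The $k$ largest entries of $z$ thus sum to at most $s_i\min\{k,\sqrt{k/\lambda}\}$, and we obtain
\begin{equation}\label{eq:si}
s_i\le\min\{k,\sqrt{k/\lambda}\}+2/\sqrt{pt}.
\end{equation}
Next let $w$ be the diagonal of $C$ restricted to $V_i$. Since $\operatorname{diag}(\bar w)\le C$ entrywise, $M\operatorname{diag}(\bar w)$ has spectral radius at most $1$. Hence $\bar w^TM\bar w\le\|\bar w\|_1$, and \eqref{eq:flat} gives
\begin{equation}\label{eq:diag}
\|\bar w\|_1\le4/(pt),\qquad\operatorname{tr}C=O(k+1/t).
\end{equation}

We move $(t,\lambda)$ from $(0,0)$ in three stages. The derivative of $\Phi$ in $t$ is $O(\sum_is_i^2)$ in absolute value, because $J'\le\kappa\beta$ entrywise.
\begin{itemize}
\item[1.] Raise $t$ to $\min\{\beta,1/k\}$. By \eqref{eq:si}, the loss is
$O\big(\int_0^{1/k}\min\{n^2,k^2+1/t\}\,dt\big)=O(\log n)$. If $t=\beta$, stop.
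\item[2.] Raise $\lambda$ to $1$, with $t=1/k$. By \eqref{eq:diag}, the loss is $O(k)$.
\item[3.] Raise $t$ to $\beta$, with $\lambda=1$. By \eqref{eq:si}, $s_i^2=O(k)$, so the loss is $O(k)$.
\end{itemize}
The final maximizer $\nu$ therefore satisfies
\begin{equation}\label{eq:end}
E_\nu H+\Ent(\nu)-\tfrac12\langle J',C\rangle\ge\log Z-O(\log n).
\end{equation}

\paragraph{Interpolation under condition (b).}
Keep $\lambda=0$. For $i\ne j$, let $x=\one_{V_i}/s_i+\one_{V_j}/s_j$. Then $x^TCx\le4$. The non-negative vector $Cx$ has mass at least $s_i$ on $V_i$ and at least $s_j$ on $V_j$. So \eqref{eq:stable} gives $s_is_j\le2/t$. The derivative of $\Phi$ in $t$ is $O(\sum_{i\ne j}s_is_j)=O(\min\{n^2,1/t\})$ in absolute value. Integrating up to $t=\beta$ gives \eqref{eq:end} again.

\paragraph{Rounding to a product measure.}
If $J'=J$, the product measure with the same marginals as $\nu$ has energy $E_\nu H-\frac12\langle J,C\rangle$ and entropy at least $\Ent(\nu)$. The bound on $F_{\rm MF}$ then follows from \eqref{eq:end}.

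Otherwise $\beta\ge1/\kappa$, so the final value of $t$ is bounded below. We use the fact that a set of spins with total variance $O(1)$ has entropy $O(\log n)$, by subadditivity and concavity. Under (a), \eqref{eq:diag} shows that all but $rk$ of the spins have total variance $O(1)$. So $\Ent(\nu)=O(\log n)$, and
\[
F_{\rm MF}\ge\max H\ge E_\nu H\ge\log Z-O(\log n).
\]
Under (b), all parts but one, say $V_1$, have $s_i^2\le2\kappa$. So the spins outside $V_1$ have entropy $O(\log n)$. By the chain rule and \eqref{eq:end}, some assignment to these spins has total weight at least $Zn^{-O(1)}$. Conditioned on this assignment, $\mu$ is a product measure. Hence $F_{\rm MF}\ge\log Z-O(\log n)$ in this case too.

\paragraph{The algorithm.}
Restrict the means of the product measure to the grid $\{-1,-1+2/n,\dots,1\}$. Independent unbiased rounding preserves the expected energy and changes each marginal entropy by $O(\log n/n)$. So the restriction costs $O(\log n)$. Write the mean at $u$ as $-1+\frac2n\sum_jx_{uj}$, with binary variables $x_{u1}\ge\dots\ge x_{un}$. The entropy is linear in these variables, and the energy is quadratic with non-negative quadratic coefficients. One minimum cut, with infinite capacities for the order constraints, finds the maximum \cite{Ish}. This gives $Z$ within a factor $n^{O(1)}$, and Lemma~\ref{lem:boost} finishes the proof of Theorem~\ref{thm:dense}.

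\section{Conclusion}

On random regular graphs of large degree, mixed external fields become a computational obstacle at the Kesten--Stigum threshold. On the dense partitioned graphs considered here they never do. Our threshold is sharp only as $d\to\infty$, and we conjecture that it is exactly $(d-1)\tanh^2\beta=1$ for every $d\ge3$. Sparse block models with irregular degrees remain open, as do dense random bipartite graphs. The exponents in our running times depend on the fixed parameters, and it would be valuable to find a practical Markov chain with the same guarantees.

\appendix

\section{Proofs of Key Lemmas for Theorem \ref{thm:sparse}}

\subsection{Proof of Lemma \ref{lem:key}}\label{pf:key}

We show that the reference model stays close to $\tau$, that all spins outside a small set $U$ are nearly frozen, and that $G'[U]$ is nearly a forest.

\paragraph{Margins.}
Put $a_u=\tau_u(\gamma_u/D+\one\cdot\tau/n)$. On each side of $\tau$, the number $a_u$ is non-decreasing in the rank of $u$. Flipping a set $B$ that lies on one side lowers $H_0(\tau)$ by $2D\sum_Ba_u-2D|B|^2/n$. This is at least $-3n$, because $\tau$ is an anchor. Hence, for such $B$,
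\begin{equation}\label{eq:anchor}
\frac1n\sum_{u\in B}a_u\ge\frac{|B|^2}{n^2}-15\delta^2 .
\end{equation}
Applying this to the first $k$ vertices of a side shows that
\begin{equation}\label{eq:rank}
a_u\ge\frac k{2n}\qquad\text{if $u$ has rank }k\ge\rho n .
\end{equation}

Identify a configuration with the set $B$ on which it differs from $\tau$. In the reference model, $B$ has probability proportional to $e^{-c(B)}$, where
\[
c(B)=2\sum_{u\in B}\phi_u-2\beta\,\tau_B^TA'\tau_B,\qquad
\phi_u=\tau_u\Big(\gamma+\beta A\tau+\frac{DM}n\one_W+\eta\tau_W+y\Big)_u .
\]
By (P1) and the bounds on $M$ and $y$, we can write
\begin{equation}\label{eq:phi}
\phi_u=Da_u+e_u+e'_u,\qquad\|e\|\le6\sqrt n,\quad\|e'\|_\infty\le8\delta D .
\end{equation}

\begin{claim}\label{clm:large}
If $|B|\ge\rho n/100$, then $c(B)\ge4n$.
\end{claim}

\begin{proof}
Let $B_\pm$ be the parts of $B$ on the two sides of $\tau$. Put $x_\pm=|B_\pm|/n$, $w_\pm=|B_\pm\cap W|/n$ and $x=x_++x_-$. By (P1) and (P3), $\beta A'$ differs from $\frac Dn(\one\one^T-\one_W\one_W^T)$ by a matrix of norm at most $3$. Using \eqref{eq:phi} and $x_+x_-\ge w_+w_-$, we get
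\[
\frac{c(B)}{2Dn}\ge T_++T_--8\delta x-O(\delta^2),\qquad
T_\pm=\frac1n\sum_{u\in B_\pm}a_u-x_\pm^2+w_\pm^2 .
\]
We claim that $T_+\ge\min\{x_+,\alpha\}^2/16-30\delta^2$. If $w_+\ge\min\{x_+,\alpha\}/4$, this follows from \eqref{eq:anchor}.

Otherwise $t=x_+-w_+\ge3x_+/4$ is positive, so $W$ has exactly $\alpha n$ vertices on the plus side. Adding these vertices to $B_+\setminus W$ does not increase the average of $a_u$. So \eqref{eq:anchor} gives $\frac1n\sum_{B_+\setminus W}a_u\ge t(\alpha+t)-15\delta^2$. Combining this with \eqref{eq:anchor} for $B_+\cap W$ yields
\[
T_+\ge t(\alpha-2w_+)+w_+^2-30\delta^2\ge3\alpha x_+/8-30\delta^2,
\]
which implies the claimed bound. The same bound holds for $T_-$. Therefore
\[
\frac{c(B)}{2Dn}\ge\frac{\min\{x,\alpha\}^2}{64}-8\delta x-O(\delta^2).
\]
Since $\delta=o(\rho)$ and $\delta=o(\alpha^2)$, the right side is $\Omega(\rho^2)$ for $\rho/100\le x\le1$. Finally, $D\rho^2\to\infty$.
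\end{proof}

Put $h=\rho D/4=\Omega(d^{3/10})$. Let $\deg'_U(u)$ be the number of $G'$-neighbours of $u$ in $U$.

\begin{claim}\label{clm:U}
There is a set $U$ with $|U|\le3\rho n$ and $|U\setminus W|=O(nd^{-9/10})$ such that
\[
\phi_u-2\beta\deg'_U(u)\ge h\qquad\text{for all }u\notin U .
\]
\end{claim}

\begin{proof}
Initially let $U$ consist of
\begin{itemize}
\item the vertices of rank at most $\rho n$;
\item the vertices $u\in W$ with $|e_u|\ge\rho D/10$, or with degree at least $\rho d/100$ in $F$;
\item the vertices $u\notin W$ with $|e_u|\ge\alpha D/10$.
\end{itemize}
These groups have sizes at most $2\rho n$, $O(nd^{-3/5})$ and $O(nd^{-9/10})$, respectively. Now add vertices one at a time. Add $u\notin W$ if it has at least $\alpha d/50$ neighbours in $U$. Add $u\in W$ if it has at least $\rho d/100$ neighbours in $U\setminus W$.

As long as $|U|\le3\rho n$, (P1) shows that the first rule has been used $O(\rho n/(\alpha^2d))$ times. So $|U\setminus W|=O(nd^{-9/10})$. Then (P1) shows that the second rule has been used $o(\rho n)$ times. Thus $|U|\le(2+o(1))\rho n$, and the process stops before $|U|$ reaches $3\rho n$.

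At the end, let $u\in W\setminus U$. Its $G'$-neighbours in $W$ are its $F$-neighbours, so $\deg'_U(u)\le\rho d/50$. By \eqref{eq:rank} and \eqref{eq:phi},
\[
\phi_u-2\beta\deg'_U(u)\ge\Big(\frac12-\frac1{10}-\frac1{25}-o(1)\Big)\rho D\ge h.
\]
For $u\notin W\cup U$, the same computation applies with $\alpha$ in place of $\rho$.
\end{proof}

A \emph{derived model} is obtained from the reference model by fixing some spins to their values in $\tau$ and changing each remaining field by at most $1$.

\begin{claim}\label{clm:frozen}
In a derived model, each remaining vertex $u\notin U$ has $\Pr(\sigma_u\ne\tau_u)\le e^{-h/2}$. In particular, $\tau_ux_u\ge h/5$.
\end{claim}

\begin{proof}
The cost $c'$ of the derived model is $c$ with each $\phi_u$ changed by at most $1$. By Claim~\ref{clm:large}, the sets $B$ with $|B|\ge\rho n/100$ have total probability at most $2^ne^{-2n}$. Let $B$ be a smaller set containing $u$, and let $S$ be the component of $u$ in $G[B\setminus U]$. By Claim~\ref{clm:U} and (P1),
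\begin{align*}
c'(B)-c'(B\setminus S)&\ge2\sum_{v\in S}\big(\phi_v-1-2\beta\deg'_U(v)\big)-2\beta\,\one_S^TA\one_S\\
&\ge\big(2h-2-2D|S|/n-4\big)|S|\ \ge\ h|S| .
\end{align*}
So a given set $S$ is the component of $u$ with probability at most $e^{-h|S|}$. At most $(ed)^k$ connected sets of size $k$ contain $u$. The total probability is at most $e^{-n}+\sum_{k\ge1}(ed\,e^{-h})^k\le e^{-h/2}$.
\end{proof}

Put $\omega_u=1$ for $u\in U$ and $\omega_u=d^{-4}$ otherwise. Give the edge $(u,v)$ of $G'$ the weight $\theta\sqrt{\omega_u\omega_v}$. Let $P_j(u,v)$ be the sum, over self-avoiding walks of length $j$ from $u$ to $v$ in $G'$, of the product of the edge weights.

\begin{claim}\label{clm:walks}
$\big\|\sum_{j\ge0}(1+\varepsilon)^jP_j\big\|\le2\varepsilon^{-4}$.
\end{claim}

\begin{proof}
Apply (P3) to $U$ to obtain a forest $F_U$. Let $R$ have entries $\sqrt{\omega_u\omega_v}$ on the edges of $G'$ that are not in $F_U$. These edges are of three kinds.
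\begin{itemize}
\item Edges with an endpoint outside $U$ contribute norm at most $d^{-2}\cdot d$.
\item Edges inside $U\cap W$ belong to both $F$ and $G[U]-F_U$. They form a forest of degree at most $d^{0.99}$, which has norm at most $2d^{0.495}$.
\item The other edges lie in $G[U]-F_U$ and meet $U\setminus W$. By (P3), they contribute norm at most $2\big(\frac dn\sqrt{|U|\,|U\setminus W|}+\eta\sqrt d\big)=O(d^{0.45})+2\eta\sqrt d$.
\end{itemize}
Hence $\|R\|=o(\sqrt d)$.

Root each tree of $F_U$, and let $N(u,v)$ be the indicator that $v$ is the parent of $u$. Then $N^TN$ is diagonal, so $\|N\|\le\sqrt d$. Put $t=(1+\varepsilon)\theta$, so that $t\sqrt d\le1-\varepsilon^2$. The matrix $\Gamma=(I-tN)^{-1}(I-tN^T)^{-1}$ then has norm at most $\varepsilon^{-4}$.

A self-avoiding walk in $F_U$ first goes up and then goes down. Cutting a general walk at its edges outside $F_U$ therefore gives the entrywise bound
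\[
\sum_j(1+\varepsilon)^jP_j\le\sum_{k\ge0}\Gamma(tR\Gamma)^k.
\]
The claim follows because $\|tR\|=o(1)$.
\end{proof}

In particular, every row sum of $P_\ell$ is at most $2\varepsilon^{-4}n^{-5/2}$.

\paragraph{The covariance bound.}
Start from the reference model, possibly with some spins fixed to $\tau$, and iterate Lemma~\ref{lem:weitz} to depth $\ell$. The recursive calls are indexed by self-avoiding walks. Compared with fixing the deleted vertices of a walk to $\tau$, the recursion changes each field by at most $2\beta\log^2d\le1$, by (P2). So every model in the recursion is a derived model. By Claim~\ref{clm:frozen}, a call at $v$ has $f'(x_v)\le\theta\omega_v$. Also $\Var(\sigma_u)\le\omega_u$ at the root $u$.

In any ferromagnetic model, the derivative of $x_u$ with respect to the field at $v$ is $\Cov(\sigma_u,\sigma_v)/\Var(\sigma_u)$, which lies in $[0,1]$. Differentiate the recursion, and use this bound at depth $\ell$. We obtain
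\[
0\le C_y(u,v)\le\sum_{j<\ell}P_j(u,v)+\sum_wP_\ell(u,w).
\]
Claim~\ref{clm:walks} now gives $\|C_y\|\le3\varepsilon^{-4}$.

\paragraph{Computing $Z_y$.}
Run the same recursion, but let a call at a vertex $v$ of depth $\ell$ return $\tau_v\cdot\infty$. Denote the computed values by $\tilde x$. By induction from depth $\ell$, every call at $v\notin U$ satisfies $\tau_v\tilde x_v\ge h/5$. Indeed, Claim~\ref{clm:U} and the induction hypothesis give
\[
\tau_v\tilde x_v\ge\phi_v-1-2\beta\deg'_U(v)-d\big(\beta-f(h/5)\big)\ge h-2 .
\]
Hence $|f(x_v)-f(\tilde x_v)|\le\theta\omega_v|x_v-\tilde x_v|$ at depths less than $\ell$, while the difference is at most $2\beta$ at depth $\ell$. The error at the root $u$ is thus at most
\[
4d^4\sum_wP_\ell(u,w)\le\frac1{2n^2}.
\]
The recursion makes $O(d^\ell)$ calls, which is polynomial in $n$ for fixed $d$ and $\varepsilon$.

Now fix the spins to $\tau$ one at a time, and let $x^{(u)}$ be the value of $x_u$ just before $u$ is fixed. Then
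\[
\log Z_y=H_y^{\rm ref}(\tau)+\sum_u\log\big(1+e^{-2\tau_ux^{(u)}}\big).
\]
Each summand is $2$-Lipschitz in $x^{(u)}$, so the total error is at most $1/n$. This proves Lemma~\ref{lem:key}.

\subsection{Proof of Lemma \ref{lem:embed}}\label{pf:embed}

We generate $G$ by the configuration model, which pairs the $dn$ half-edges uniformly at random. The result is simple with probability bounded away from zero, so we may repeat until it is, and events of high probability remain so. Constants in this proof may depend on $d$ and $\varepsilon$. Put
\[
c=\frac{\log(1+\varepsilon)}{10\log d},\qquad L=\lfloor(1-2c)\log_dn\rfloor,\qquad b=d-1-\lceil8/c\rceil .
\]
For large $d$ we have $(b\theta)^2\ge(1+\varepsilon)d$. Therefore
\begin{equation}\label{eq:KS}
(b\theta)^{2L}=\Omega\big(n^{(1-2c)(1+10c)}\big)=\Omega(n^{1+2c}).
\end{equation}

\paragraph{The trees.}
Identify the vertices of $K$ with fixed vertices of $G$. Run a breadth-first search from them, exposing the half-edges of all vertices at depth at most $L$. The number of exposures and the number of discovered vertices are both at most $n^{1-c}$. An exposure is a \emph{collision} if it reaches a vertex that was already discovered. Both endpoints of a collision are \emph{bad}.

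Fix a vertex. Summed over all exposures, the conditional probabilities of a collision involving one of its children total $O(n^{-c})$. So there are at least $4/c$ such collisions with probability $O(n^{-4})$. With high probability, then, no vertex has more than $8/c$ bad children. Similarly, with probability $1-O(n^{-c/2})$, no vertex of depth $0$ or $1$ is bad.

For each edge $e=(u,v)$ of $K$, choose unused children $u_e$ of $u$ and $v_e$ of $v$ as ports. Below each port, keep a complete $b$-ary tree of depth $L$ with no bad vertices. Apart from tree edges, the only possible edges among the kept vertices join two leaves. Each leaf still has $d-1$ unexposed half-edges.

Now expose the rest of the pairing, and delete every leaf that is adjacent to a leaf belonging to another edge of $K$. Let $G_e$ be the graph induced by what remains of the two trees of $e$. This gives an induced expansion of $K$.

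\paragraph{The correlation.}
By the random-cluster representation and the comparison inequality \cite[Theorems 1.16 and 3.21]{Grimmett}, $q_e$ is at least the probability that $u_e$ and $v_e$ are connected in independent bond percolation on $G_e$ with parameter $\theta$.

Percolate the two trees before exposing the rest of the pairing. Let $X$ and $Y$ be the sets of leaves connected to $u_e$ and $v_e$ in their trees. Their sizes are generations of a branching process with offspring distribution $\mathrm{Bin}(b,\theta)$. By Chebyshev's inequality, the event
\[
\mathcal E=\big\{|X|,|Y|\ge(b\theta)^L/2\big\}
\]
has probability at least $1-8/(b\theta-1)\ge1-\varepsilon/8$.

Condition on sets $X,Y$ satisfying $\mathcal E$, and mark one unexposed half-edge at each leaf. Let $N$ count the pairs in $X\times Y$ whose marked half-edges are paired into an open edge. By \eqref{eq:KS}, $EN=\Omega(n^{2c})$. Overlapping pairs exclude each other. For disjoint pairs, the joint probability is $1+O(1/n)$ times the product of the probabilities. So $\Var N\le EN+O((EN)^2/n)$.

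Given that a pair is counted, one of its two leaves is deleted with probability $O(n^{-c})$. By the inequalities of Chebyshev and Markov, some counted pair survives with probability $1-O(n^{-c})$. Such a pair connects the ports.

Thus the probability, over both the graph and the percolation, that $\mathcal E$ holds and the ports are disconnected is $O(n^{-c})$. By Markov's inequality, its conditional probability given the graph exceeds $\varepsilon/8$ with probability $O(n^{-c})$. The event $\mathcal E$ is independent of the remaining pairing. A union bound over the $O(n^{c/2})$ edges of $K$ now shows that, with high probability, $q_e\ge1-\varepsilon/4$ for all $e$.

\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma \ref{lem:boost}}\label{pf:boost}

For an assignment $\pi$ to an initial segment of the vertices, let $Z(\pi)$ be the total weight of its extensions. Replace the field of each assigned vertex $u$ by $\pi_u(n+\sum_v\beta_{uv})$. The new partition function is a known multiple of $Z(\pi)$, up to a factor $2$. So we can compute an estimate $\hat Z(\pi)$ within a factor $q=n^{O(1)}$ of $Z(\pi)$. We take medians so that all of these estimates are simultaneously valid with probability at least $1-\xi/2$. We compute them only when needed, and store them.

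On the binary tree of assignments, give the edge from $\pi$ to its parent the weight $\hat Z(\pi)$, using exact weights at the leaves. This edge and the edges below it have total weight at most $nq^2\hat Z(\pi)$. Hence the lazy weighted random walk has conductance $\Omega(1/(nq^2))$. Its stationary distribution gives mass $\Omega(1/(nq^2))$ to the root and to the set of leaves, and is proportional to $\mu$ on the leaves. Running the walk from the root for polynomially many steps, and repeating until it ends at a leaf, gives the sampler. Sampling under successive assignments gives the FPRAS by the usual telescoping product.

\subsection{Proof of Lemma \ref{lem:graph}}\label{pf:graph}

The norm bound in (P1) is Friedman's theorem \cite{Friedman}. A vertex with at least $t$ neighbours in $X$ contributes at least $t^2/4$ to $\|(A-\frac dn\one\one^T)\one_X\|^2\le4d|X|$, which gives the second statement.

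For the rest we work in the configuration model. For (P2), let $k=\lceil\log^2d\rceil$. The expected number of violations is at most
\[
\sum_{j\le\ell}n^{j+1}j^k(2d/n)^{j-1+k}=n^{2-k+O_\varepsilon(\log d)},
\]
which tends to zero. For (P3) we need two standard estimates.

\paragraph{Shared neighbours.}
For $u\in S$, call a neighbour of $u$ \emph{shared} if it lies in $S$ or has another neighbour in $S$. With high probability, for every $S$ with $x=|S|/n\le1/(4d)$,
\begin{equation}\label{eq:shared}
\sum_{u\in S}\#\{\text{shared neighbours of }u\}\le2\Lambda|S|,\qquad\Lambda=30d^2x+10\log d .
\end{equation}
To see this, expose the half-edges of $S$ in turn. Each exposure reaches $S$ or a previously reached vertex with probability at most $3dx$. The left side of \eqref{eq:shared} is at most twice the number of such exposures. So the probability that some set of size $xn$ fails is at most
\[
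\big[(e/x)(3ed^2x/\Lambda)^\Lambda\big]^{xn}.
\]
The bracket is at most $ed^{-6}$ if $x\ge d^{-4}$, and at most $x$ otherwise. Hence the sum over all sizes tends to zero.

\paragraph{Discrepancy.}
Let $e(S,T)$ be the number of edges between $S$ and $T$. With high probability, for all disjoint $S,T$ with $|S|\le|T|\le n/10$,
\begin{equation}\label{eq:disc}
\Big|e(S,T)-\frac dn|S||T|\Big|=O\Big(\big(1+\sqrt{d|S|/n}\,\big)|T|\log d\Big).
\end{equation}
If $|T|\le n/d^2$, this follows from \eqref{eq:shared} applied to $S\cup T$. Otherwise, expose the half-edges of $S$ in turn, and consider the Doob martingale of $e(S,T)$. Its initial value is $d|S||T|/n+O(1)$. By switching two pairs, the possible next values differ by at most $2$. By symmetry they coincide for all partners outside $S\cup T$, and the partner lies in $S\cup T$ with probability at most $3|T|/n$. So the conditional variances sum to at most $12d|S||T|/n$. Freedman's inequality \cite{Freedman} gives \eqref{eq:disc} with failure probability at most $e^{-10|T|\log d}$. This suffices, since there are at most $(ed^2)^{2|T|}$ pairs of sets of the given sizes.

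\paragraph{The forest.}
Put $\Delta=d^{0.99}$, and let $|W|\le2\alpha n$. We claim that every nonempty $S\subseteq W$ has a vertex with at most $\Delta$ shared neighbours in $W$. Otherwise every vertex of $S$ has more than $\Delta$ neighbours in $W$, so $|S|=O(nd^{-1.03})$ by (P1). Then \eqref{eq:shared} bounds the average number of shared neighbours by $O(d^{0.97})<\Delta$, a contradiction.

Start with $S=W$. Repeatedly choose such a vertex $u$, make it the parent of all its neighbours in $W$ that are not shared, and remove it from $S$. A vertex that receives a parent has no neighbour left in $S$, so it never receives another. Parents are removed later than their children. So the parent edges form a forest $F$, and $G[W]-F$ has maximum degree at most $\Delta$.

\paragraph{The norm.}
Let $R=A_W-A_F-\frac dn\one_W\one_W^T$, and let $S,T\subseteq W$ be disjoint with $|S|\le|T|$. If $|T|\ge\Delta|S|$, then
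\[
|\one_S^TR\one_T|\le\Delta|S|\le\sqrt{\Delta|S||T|}.
\]
Otherwise we use \eqref{eq:disc}, the bound $d|T|/n\le\Delta$, and the fact that $F$ has at most $2|T|$ edges between $S$ and $T$. They give $|\one_S^TR\one_T|=O(\sqrt{\Delta|S||T|}\log d)$.

Bilu and Linial \cite[Lemma 3.3]{BL} show the following. If a symmetric matrix $R$ has rows of $\ell_1$ norm at most $L$, diagonal entries at most $a\le L$ in absolute value, and $|\one_S^TR\one_T|\le a\sqrt{|S||T|}$ for all disjoint $S,T$, then $\|R\|=O(a(1+\log(L/a)))$. Here $L=2\Delta$ and $a=O(\sqrt\Delta\log d)$. Therefore $\|R\|=O(d^{0.495}\log^2d)\le\eta\sqrt d$, which proves (P3).

\end{document}
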